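\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\C}{\mathcal C}
\newcommand{\Lan}{\mathcal L}
\newcommand{\U}{\mathsf U}
\newcommand{\Ax}{\mathrm{Ax}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Ok}{\mathrm{Ok}}
\newcommand{\link}{\mathrm{link}}
\newcommand{\may}{\mathrm{may}}
\newcommand{\must}{\mathrm{must}}
\newcommand{\AEXP}{\mathrm{AEXPTIME(poly)}}
\newcommand{\ub}[1]{[\ddagger #1]}
\newcommand{\ud}[1]{\langle\ddagger #1\rangle}
\newcommand{\db}[1]{[\ddagger_d #1]}
\newcommand{\dd}[1]{\langle\ddagger_d #1\rangle}
\newcommand{\nc}{\Box}
\newcommand{\ps}{\Diamond}
\newcommand{\lra}{\leftrightarrow}

\begin{document}

\title{Axiomatizing dependent forgetting}
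\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fern\'andez-Duque, Nepomuceno-Fern\'andez, Sarri\'on-Morrillo, Soler-Toscano and Vel\'azquez-Quesada axiomatized \emph{uniform} forgetting of propositional formulas. They left open the axiomatization of \emph{dependent} forgetting, where the way in which a formula is forgotten may vary from world to world. We settle this problem for the single-agent language with both actions, over each of the fifteen logics of the modal cube.

Over the six Euclidean logics, among them $KD45$ and $S5$, we give a sound and strongly complete system that has no auxiliary modalities and uses one rule with fresh atoms. We also show that validity is $\AEXP$-complete. Over the other nine logics, validity is as complex as full second-order logic, so there is no recursive axiomatization. For these nine we locate the boundary exactly. Action model axioms and one rule with fresh atoms are complete for all formulas in which dependent forgetting never occurs negatively, while one negative occurrence already gives the full second-order complexity.
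\end{abstract}

\section{Introduction}

In possible-world semantics, an agent loses knowledge when new possibilities are opened to her. If the fact to be forgotten is atomic, there is an obvious way to produce them, studied in \cite{DHLM}. If it is a compound formula $\pi$, one has to decide which of its atoms should change. The proposal of \cite{FD} adds two copies of the model, falsifying a prime implicate of $\pi$ in one and a prime implicate of $\neg\pi$ in the other. Forgetting is \emph{uniform} if the same two clauses are used at all worlds, and \emph{dependent} if each world may have its own.

The main theorem of \cite{FD} axiomatizes uniform forgetting over $K$, $T$, $K4$, $K5$, $S4$ and $S5$, with the help of auxiliary modalities for action models \cite{BMS,DK}. It does not cover dependent forgetting, whose axiomatization is the first open problem listed there. To our knowledge the problem has remained open. Later work on information loss in modal logic treats other operations, such as forgetting atoms by bisimulation quantifiers \cite{FLD} or contracting beliefs by adding edges \cite{BZ}.

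This paper determines how far that theorem extends when dependent forgetting is added to its language. Let $\Lambda$ be a logic of the modal cube.
\begin{enumerate}
\item If $\Lambda$ is Euclidean, the whole language has an explicit, strongly complete axiomatization, and no auxiliary modalities are needed (Theorem~\ref{thm:pure}). Validity is complete for alternating exponential time with polynomially many alternations (Theorem~\ref{thm:complexity}).
\item If $\Lambda$ is not Euclidean, action model axioms and a generalization rule derive every valid formula in which dependent forgetting has no negative occurrence (Theorem~\ref{thm:positive}). This fragment properly contains the language axiomatized in \cite{FD}.
\item If $\Lambda$ is not Euclidean, validity is many-one equivalent to second-order validity, already for formulas with a single negative occurrence (Theorem~\ref{thm:hard}). Over $K$, $KD$, $T$, $KB$, $KDB$ and $KTB$, it suffices to forget once any fixed contingent formula that is not equivalent to a literal.
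\end{enumerate}

The closest technical background is modal logic with propositional quantifiers. That logic is decidable over $S5$, where quantifiers can be traded for counting \cite{Fine70,Kaplan}, and is as complex as second-order logic over $S4$ and weaker systems \cite{Fine70,KT}. See \cite{Fritz,DL} for general results on its axiomatizability, which include the Euclidean case. The dividing line that we find is therefore a familiar one. But forgetting cannot simply be identified with a quantifier. It writes the chosen set on new worlds, which may be indistinguishable from old ones, and it changes the number of worlds, which later acts of forgetting can detect. Our lower bounds rest on a theorem of Thomason \cite{Thomason}, and our central axiom on Hall's marriage theorem \cite{Hall}. Other borrowed ideas are credited where they are used.

\paragraph{Layout of the paper} Section~\ref{sec:basic} fixes the language and its semantics. Section~\ref{sec:effect} relates dependent forgetting to quantification in both directions. Sections~\ref{sec:hard} and~\ref{sec:positive} deal with the non-Euclidean logics, giving first the obstruction and then the axiomatization of the positive formulas. Section~\ref{sec:euclid} gives the axiomatization of the full language over the Euclidean logics, and its complexity.

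\section{Basic definitions}\label{sec:basic}

We fix a countably infinite set of atoms. The basic language $\Lan_\nc$ is built from the atoms and $\top$ with $\neg$, $\wedge$ and $\nc$; other connectives are abbreviations. Frames $\langle W,R\rangle$, models $\M=\langle W,R,V\rangle$ and satisfaction are as usual, and $R[w]$ is the set of successors of $w$.

The \emph{modal cube} consists of the fifteen logics obtained by adding to $K$ some of the axioms $D,T,B,4,5$. These axioms correspond to seriality, reflexivity, symmetry, transitivity and Euclideanity. A \emph{$\Lambda$-frame} is a frame with the properties required by $\Lambda$, and a formula is \emph{$\Lambda$-valid} if it holds throughout every model on such a frame. The \emph{Euclidean} logics are
\[K5,\ KD5,\ K45,\ KD45,\ KB5,\ S5,\]
and the remaining ones are
\[K,\ KD,\ T,\ KB,\ KDB,\ KTB,\ K4,\ KD4,\ S4.\]

A \emph{clause} is a finite set of literals, read as a disjunction, that does not contain an atom together with its negation. For propositional $\pi$, let $\C(\pi)$ be the set of inclusion-minimal clauses entailed by $\pi$. These clauses use only atoms of $\pi$, and their conjunction is equivalent to $\pi$. Both $\C(\pi)$ and $\C(\neg\pi)$ are non-empty exactly when $\pi$ is \emph{contingent}, that is, neither a tautology nor a contradiction. We call $\pi$ \emph{complex} if it is contingent and not equivalent to a literal.

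Given a propositional $\alpha$ and a clause $D$, let $\alpha^D$ result from replacing each atom $p$ by $\bot$ if $p\in D$, and by $\top$ if $\neg p\in D$. Thus $\alpha^D$ says that $\alpha$ will hold once $D$ has been falsified.

\begin{definition}[\cite{FD}]
A \emph{forgetting pair} for $\pi$ on $\M$ is a pair $f=(f_1,f_2)$ of functions $f_1\colon W\to\C(\pi)$ and $f_2\colon W\to\C(\neg\pi)$. The model $\M^f$ has domain $W\times\{0,1,2\}$, and $(v,j)$ is a successor of $(w,i)$ iff $wRv$. An atom $p$ holds at $(w,0)$ iff $\M,w\models p$. For $i=1,2$, it holds at $(w,i)$ iff $\M,w\models p^{f_i(w)}$.
\end{definition}

In particular, $\pi$ is false at all worlds $(w,1)$ and true at all worlds $(w,2)$. In \cite{FD} the two kinds of forgetting are two readings of one symbol. We give each its own symbol, so that they can be combined.

\begin{definition}
The language $\Lan$ adds to $\Lan_\nc$ the modalities $\ub\pi$ and $\db\pi$, for $\pi$ propositional, with duals $\ud\pi$ and $\dd\pi$. We put $\M,w\models\db\pi\varphi$ iff $\M^f,(w,0)\models\varphi$ for every forgetting pair $f$ for $\pi$. The clause for $\ub\pi\varphi$ is the same, with $f_1$ and $f_2$ required to be constant.

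An occurrence of $\db\pi$ is \emph{negative} if it lies under an odd number of negations, once abbreviations are unfolded. A formula is \emph{positive} if it has no negative occurrence of any $\db\pi$. Uniform forgetting may occur freely in positive formulas.
\end{definition}

We use some routine facts without comment. The truth of $\varphi$ at $w$ depends only on the submodel generated by $w$ and on the atoms occurring in $\varphi$. Replacing every world of a $\Lambda$-frame by $n\geq1$ copies, as above, yields a $\Lambda$-frame. Hence both forgetting modalities are \emph{normal}: they satisfy the distribution axiom and the necessitation rule. Finally, $\db\pi$ and $\db{\neg\pi}$ are equivalent, as one sees by exchanging copies $1$ and $2$.

\begin{example}
Suppose that $\nc(p\wedge q)$ holds at $w$. Then $\ub{(p\wedge q)}(\nc p\vee\nc q)$ holds at $w$, but its dependent version may fail, as observed in \cite{FD}. In fact $\db{(p\wedge q)}(\nc p\vee\nc q)$ holds at $w$ exactly when $w$ has at most one successor, since two successors allow $f_1$ to take both values $\{p\}$ and $\{q\}$. So dependent forgetting can count worlds, and it is not invariant under bisimulation.
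\end{example}

\section{The effect of dependent forgetting}\label{sec:effect}

\subsection{From forgetting to quantifiers}

We need only action models with trivial preconditions and a total relation, so we leave these components out. Postconditions and composition are as in \cite{DK}.

\begin{definition}
An \emph{action model} $\U$ consists of a finite non-empty set $E$ of events and, for each $e\in E$, a substitution $\sigma_e$ of propositional formulas for atoms that moves only finitely many atoms. Events come from a fixed countable set that contains $\mathbb N$ and is closed under pairing. The \emph{atoms of $\U$} are those moved by some $\sigma_e$ and those occurring in their images.

The model $\M\otimes\U$ has domain $W\times E$. In it, $(v,e')$ is a successor of $(w,e)$ iff $wRv$, and $p$ holds at $(w,e)$ iff $\M,w\models\sigma_e(p)$. The language $\Lan^+$ adds modalities $[\U,e]$ to $\Lan$, with $\M,w\models[\U,e]\varphi$ iff $\M\otimes\U,(w,e)\models\varphi$.
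\end{definition}

The action model $\mathsf I$ has the single event $0$, with the identity substitution. The composition $\U;\U'$ has events $(e,e')$, with substitutions $p\mapsto\sigma_e(\sigma'_{e'}(p))$, so that $\M\otimes(\U;\U')\cong(\M\otimes\U)\otimes\U'$. The action model $\U_{D_1,D_2}$ of \cite{FD} has events $0,1,2$, where $\sigma_0$ is the identity and $\sigma_i(p)=p^{D_i}$ for $i=1,2$. The following equivalences are immediate from the definitions.
\begin{equation}\label{eq:red}
\begin{aligned}
{}[\mathsf I,0]\varphi&\lra\varphi\\
[\U,e]\top&\lra\top\\
[\U,e]p&\lra\sigma_e(p)\\
[\U,e]\neg\varphi&\lra\neg[\U,e]\varphi\\
[\U,e](\varphi\wedge\psi)&\lra([\U,e]\varphi\wedge[\U,e]\psi)\\
[\U,e]\nc\varphi&\lra\nc\textstyle\bigwedge_{e'\in E}[\U,e']\varphi\\
[\U,e][\U',e']\varphi&\lra[\U;\U',(e,e')]\varphi\\
[\U,e]\ub\pi\varphi&\lra\textstyle\bigwedge_{D_1\in\C(\pi),\,D_2\in\C(\neg\pi)}[\U;\U_{D_1,D_2},(e,0)]\varphi\\
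[\U,e]\db\pi\varphi&\lra\top\qquad\text{if $\pi$ is not contingent.}
\end{aligned}
\end{equation}

For the missing case we let fresh atoms choose the clauses. Each event of $\U$ needs its own atoms, because different copies of a world may choose differently.

\begin{definition}
Let $\pi$ be contingent, and fix orderings of $\C_1=\C(\pi)$ and $\C_2=\C(\neg\pi)$. Let $\bar x$ be a family of distinct atoms $x_{e,i,D}$, for $e\in E$, $i\in\{1,2\}$ and $D\in\C_i$. Let $s_{e,i,D}$ be the propositional formula saying that $D$ is the first clause of $\C_i$ whose atom $x_{e,i,D}$ is true, the last clause being taken if there is none.

The action model $\U[\pi,\bar x]$ has events $E\times\{0,1,2\}$. For $i=1,2$ and $p$ an atom of $\pi$,
\[\sigma_{(e,i)}(p)=\bigvee_{D\in\C_i}\big(s_{e,i,D}\wedge\sigma_e(p^D)\big).\]
In all other cases $\sigma_{(e,i)}(p)=\sigma_e(p)$.
\end{definition}

\begin{lemma}\label{lem:toquant}
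Let $\pi$ be contingent, and suppose that no atom of $\bar x$ occurs in $\U$, $\pi$ or $\varphi$. Then $\M,w\models[\U,e]\db\pi\varphi$ iff $\M',w\models[\U[\pi,\bar x],(e,0)]\varphi$ for every $\M'$ that differs from $\M$ at most in the values of $\bar x$.
\end{lemma}

\begin{proof}
Each such $\M'$ determines a forgetting pair $f$ on $\M\otimes\U$: let $f_i(v,e')$ be the unique $D$ with $\M',v\models s_{e',i,D}$. Every forgetting pair arises in this way. The map $((v,e'),i)\mapsto(v,(e',i))$ is an isomorphism from the frame of $(\M\otimes\U)^f$ to that of $\M'\otimes\U[\pi,\bar x]$, and it preserves all atoms outside $\bar x$.
\end{proof}

\subsection{From quantifiers to forgetting}

As usual, $\forall x\,\varphi$ holds at a world if $\varphi$ holds there for every choice of $V(x)\subseteq W$, and $\exists x$ is its dual. Any complex formula can play the part of such a quantifier.

\begin{lemma}\label{lem:sim}
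Let $\chi\in\Lan_\nc$, and let $x_1,\dots,x_n$ be distinct atoms that occur in $\chi$ only within the scope of $\nc$. Let $\pi_1,\dots,\pi_n$ be complex, and suppose that no two of $\chi,\pi_1,\dots,\pi_n$ share an atom. One can compute $H,\chi^\circ\in\Lan_\nc$ such that, on every frame,
\[\mathsf Q_1x_1\cdots\mathsf Q_nx_n\,\chi\ \text{ is satisfiable iff }\ H\wedge O_1\cdots O_n\chi^\circ\ \text{ is satisfiable},\]
where $O_i$ is $\db{\pi_i}$ if $\mathsf Q_i=\forall$, and $\dd{\pi_i}$ if $\mathsf Q_i=\exists$. If each $\pi_i$ is a conjunction of two atoms, the computation takes polynomial time.
\end{lemma}

\begin{proof}
A clause with $k$ literals holds under a fraction $1-2^{-k}$ of all valuations. So if both $\C(\pi_i)$ and $\C(\neg\pi_i)$ were singletons, $\pi_i$ would be equivalent to a literal. Exchanging $\pi_i$ and $\neg\pi_i$ if necessary, we may therefore pick distinct $D_i^-,D_i^+\in\C(\pi_i)$.

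By minimality there is a literal $\ell_i\in D_i^-\setminus D_i^+$. Again by minimality, some valuation of the atoms of $\pi_i$ satisfies $\pi_i$ and falsifies $D_i^-\setminus\{\ell_i\}$, and hence satisfies $\ell_i$. Let $\nu_i$ be the conjunction of literals describing it. Starting from $\nu_i$, falsifying $D_i^-$ makes $\ell_i$ false, whereas falsifying $D_i^+$ leaves it true.

Let $d$ be the modal depth of $\chi$, and put
\[H=\bigwedge_{k\leq d}\nc^k\bigwedge_i\nu_i,\qquad g=\bigwedge_i\neg\pi_i.\]
The translation $^\circ$ sends $x_i$ to $\ell_i$, fixes the other atoms, commutes with the Boolean connectives, and sends $\nc\psi$ to $\nc(g\to\psi^\circ)$.

Suppose that $\M,w\models H$, and let $B$ be the set of worlds reachable from $w$ in at most $d$ steps. Apply forgetting pairs $f^1,\dots,f^n$ for $\pi_1,\dots,\pi_n$ in succession, obtaining a model $\M_n$ with worlds $(v,j_1,\dots,j_n)$. The atoms of $\pi_i$ are changed only at step $i$. Hence, for $v\in B$, the world $(v,j_1,\dots,j_n)$ satisfies $\neg\pi_i$ iff $j_i=1$. So the only copy of $v$ satisfying $g$ is $\hat v=(v,1,\dots,1)$.

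The set $X_i=\{v\in B:\M_n,\hat v\models\ell_i\}$ is determined by $f^i$. Whatever the earlier pairs were, it can be made any subset of $B$ by using $D_i^+$ and $D_i^-$. Let $\M'$ be $\M$ with each $x_i$ interpreted as $X_i$. An induction on subformulas $\psi$ of $\chi$ gives
\[\M_n,\hat v\models\psi^\circ\quad\text{iff}\quad\M',v\models\psi\]
whenever $\psi$ has depth $k$ and $v$ is reachable from $w$ in at most $d-k$ steps.

The worlds $\hat w$ and $(w,0,\dots,0)$ have the same successors and agree on the atoms of $\chi$. Since the $x_i$ occur only under $\nc$, these two worlds agree on $\chi^\circ$. Also, the truth of $\chi$ at $w$ depends only on the values of the $x_i$ within $B$. It follows that $O_1\cdots O_n\chi^\circ$ and $\mathsf Q_1x_1\cdots\mathsf Q_nx_n\,\chi$ have the same truth value at $(\M,w)$. Finally, $H$ can be made true in any model without touching the atoms of $\chi$.
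\end{proof}

\section{Where no axiomatization exists}\label{sec:hard}

For $\beta,\gamma\in\Lan_\nc$, say that a frame \emph{separates $\beta$ from $\gamma$} if $\beta$ is valid on it and $\gamma$ is not. We use the following theorem of Thomason \cite{Thomason}: from a monadic second-order sentence with one binary predicate one can compute $\beta,\gamma\in\Lan_\nc$ such that the sentence is valid iff no frame separates $\beta$ from $\gamma$. As is well known, validity of such sentences is many-one equivalent to validity in full second-order logic.

We encode a separating frame twice, spending as few quantifiers as we can. In both encodings an atom $u$ marks the points of the encoded frame. Each point has private successors, its \emph{tags}, which let one quantified atom stand for many.

\begin{lemma}\label{lem:sym}
From $\beta,\gamma$ one can compute $\chi\in\Lan_\nc$, with $x$ occurring only under $\nc$, such that:
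\begin{enumerate}
\item if $\forall x\,\chi$ is satisfiable, some frame separates $\beta$ from $\gamma$;
\item if some frame separates $\beta$ from $\gamma$, then $\forall x\,\chi$ is satisfiable on a reflexive and symmetric frame.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_1,\dots,p_k$ be the atoms of $\beta$ and $\gamma$, and take new atoms $x,u,a,b,t_1,\dots,t_k$. Write $\boxdot\psi$ for $\nc(a\to\nc(b\to\nc(u\to\psi)))$. Obtain $\gamma'$ from $\gamma$ by replacing $\nc$ with $\boxdot$. Obtain $\beta'$ from $\beta$ by doing the same and then replacing each $p_i$ with $\ps(t_i\wedge x)$. Let $\chi$ be the conjunction, over all $i$, of:
\begin{itemize}
\item[(a)] $\nc x\to\nc(u\to\boxdot x)$;
\item[(b)] $\nc\big(u\to\ps t_i\wedge\nc(t_i\to\ps u\wedge\bigwedge_{j\neq i}\neg t_j)\big)$;
\item[(c)] $\nc\big(u\wedge x\to\nc(t_i\to\nc(u\to x))\big)$;
\item[(d)] $\nc(u\to\beta')\wedge\ps(u\wedge\neg\gamma')$.
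\end{itemize}

Suppose that $\M,w\models\forall x\,\chi$, and let $A=R[w]\cap V(u)$. Write $v\leadsto v'$ if $vRyRy'Rv'$ for some $y\in V(a)$ and $y'\in V(b)$, and $v'\in V(u)$. This is the accessibility relation of $\boxdot$. By (a) with $x$ interpreted as $R[w]$, the set $A$ is closed under $\leadsto$. By (d), $A$ is non-empty and $\gamma$ is not valid on $\langle A,\leadsto\rangle$.

For $v\in A$ put $T_i(v)=R[v]\cap V(t_i)$. By (b), and by (c) with $x$ interpreted as $\{v\}$, this set is non-empty and each of its members has $v$ as its only $u$-successor. Together with the last part of (b), this shows that the sets $T_i(v)$ are disjoint for distinct pairs $(i,v)$. Given $X_1,\dots,X_k\subseteq A$, interpret $x$ as $\bigcup_i\bigcup_{v\in X_i}T_i(v)$. Then $\ps(t_i\wedge x)$ defines $X_i$ on $A$. By (d), $\beta$ holds throughout $\langle A,\leadsto\rangle$ under the valuation $p_i\mapsto X_i$. So this frame separates $\beta$ from $\gamma$.

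Conversely, let $\langle A,\leadsto\rangle$ be a separating frame. Take a root $w$ and worlds $(v,s)$ for $v\in A$ and $s\in\{u,a,b,t_1,\dots,t_k\}$. Each such atom $s$ is true exactly on $A\times\{s\}$. Let $R$ be the reflexive and symmetric closure of the edges
\[w\to(v,u),\qquad(v,u)\to(v,s),\qquad(v,a)\to(v',b)\ \text{ for }v\leadsto v'.\]
Interpret the $p_i$ on $A\times\{u\}$ according to a valuation that refutes $\gamma$. On $A\times\{u\}$, the operator $\boxdot$ follows exactly $\leadsto$. Moreover, $(v,t_i)$ is the only $t_i$-successor of $(v,u)$, and $(v,u)$ is the only $u$-successor of $(v,t_i)$. So (a)--(d) hold at $w$ for every value of $x$.
\end{proof}

This encoding relies on edges that can be travelled back. On transitive frames we use a second quantifier instead.

\begin{lemma}\label{lem:trans}
From $\beta,\gamma$ one can compute $\chi\in\Lan_\nc$, with $x$ and $z$ occurring only under $\nc$, such that:
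\begin{enumerate}
\item if $\forall x\exists z\,\chi$ is satisfiable on a transitive frame, some frame separates $\beta$ from $\gamma$;
\item if some frame separates $\beta$ from $\gamma$, then $\forall x\exists z\,\chi$ is satisfiable on a reflexive and transitive frame.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Sigma$ be the set of subformulas of $\beta$ and $\gamma$. Take new atoms $x,z,u,a,b,c$, and $q_\psi,t_\psi$ for $\psi\in\Sigma$. Put
\[\link(\varphi,\varphi')=\ps\big(c\wedge\ps(a\wedge\ps(u\wedge\varphi))\wedge\ps(b\wedge\ps(u\wedge\varphi'))\big).\]
Given a transitive model and a world $w$, let $A=R[w]\cap V(u)$. For $v,v'\in A$, write $v\leadsto v'$ if some $c$-successor of $w$ has an $a$-successor that sees $v$ and a $b$-successor that sees $v'$. By transitivity, $\link(\varphi,\varphi')$ holds at $w$ iff there are $v\leadsto v'$ with $\varphi$ true at $v$ and $\varphi'$ true at $v'$.

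For a family of formulas $\xi=(\xi_\psi)_{\psi\in\Sigma}$ and an atom $y$ not occurring in them, let $\Ok(\xi,y)$ be the conjunction of all formulas of the following forms whose indices lie in $\Sigma$:
\begin{gather*}
\nc(u\to\xi_\top),\qquad\nc(u\to(\xi_{\neg\psi}\lra\neg\xi_\psi)),\qquad\nc(u\to(\xi_{\psi\wedge\psi'}\lra\xi_\psi\wedge\xi_{\psi'})),\\
\neg\link(\xi_{\nc\psi},\neg\xi_\psi),\qquad\ps(u\wedge y\wedge\neg\xi_{\nc\psi})\to\link(y,\neg\xi_\psi).
\end{gather*}
Call $\xi$ \emph{correct} if the subsets of $A$ defined by the $\xi_\psi$ are the truth sets of the formulas $\psi$ under some valuation on $\langle A,\leadsto\rangle$. The fourth form says that all $\leadsto$-successors of a point satisfying $\xi_{\nc\psi}$ satisfy $\xi_\psi$. The fifth holds for all values of $y$ iff every other point of $A$ has a $\leadsto$-successor refuting $\xi_\psi$; for the implication from left to right, use singletons. Hence $\forall y\,\Ok(\xi,y)$ holds at $w$ iff $\xi$ is correct.

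Let $q=(q_\psi)_{\psi\in\Sigma}$, and let $\tau_\psi=\ps(t_\psi\wedge x)$. Let $\chi$ be the conjunction of:
\begin{itemize}
\item[(a)] $\Ok(q,x)\wedge\ps(u\wedge\neg q_\gamma)$;
\item[(b)] $\Ok(\tau,z)\to\nc(u\to\tau_\beta)$;
\item[(c)] $\nc\neg(t_\psi\wedge t_{\psi'})$, for distinct $\psi,\psi'\in\Sigma$;
\item[(d)] $\nc\big(u\to(x\lra\ps(t_\psi\wedge z))\big)$, for $\psi\in\Sigma$.
\end{itemize}

Suppose that $\forall x\exists z\,\chi$ holds at $w$ in a transitive model. As (a) does not contain $z$, it holds for all values of $x$. So $q$ is correct, and $\gamma$ is not valid on $\langle A,\leadsto\rangle$.

Now take any valuation on this frame, with truth sets $X_\psi$. By (d), for each $\psi$ there is a value $Z_\psi$ of $z$ for which $\ps(t_\psi\wedge z)$ defines $X_\psi$ on $A$. Interpret $x$ as $\bigcup_\psi(Z_\psi\cap V(t_\psi))$. By (c) and transitivity, each $\tau_\psi$ then defines $X_\psi$ on $A$. So $\tau$ is correct, $\Ok(\tau,z)$ holds for every value of $z$, and (b) gives $X_\beta=A$. Thus $\beta$ is valid on $\langle A,\leadsto\rangle$.

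Conversely, let $\langle A,\leadsto\rangle$ be a separating frame. Take a root $w$, a world $c_{vv'}$ satisfying $c$ for each pair $v\leadsto v'$, and a world $(v,s)$ satisfying $s$ for each $v\in A$ and $s\in\{u,a,b\}\cup\{t_\psi:\psi\in\Sigma\}$. These atoms hold nowhere else. Let $R$ be the reflexive and transitive closure of the edges from $w$ to all worlds, together with
\[c_{vv'}\to(v,a),\quad c_{vv'}\to(v',b),\quad(v,a)\to(v,u),\quad(v,b)\to(v,u),\quad(v,u)\to(v,t_\psi).\]
The frame decoded at $w$ is a copy of $\langle A,\leadsto\rangle$. Interpret the $q_\psi$ as the truth sets of a valuation that refutes $\gamma$. Then (a) and (c) hold for all values of $x$.

Fix a value of $x$. Make $z$ true at $(v,t_\psi)$ iff $x$ is true at $(v,u)$, which secures (d). If $\tau$ is correct, the consequent of (b) holds because $\beta$ is valid. If not, some value of $z$ refutes $\Ok(\tau,z)$. Only the values of $z$ on $A\times\{u\}$ matter for this, and we are still free to choose them. In both cases (b) holds too.
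\end{proof}

\begin{theorem}\label{thm:hard}
Let $\Lambda$ be a non-Euclidean logic of the modal cube. The set of $\Lambda$-valid formulas of $\Lan$ is many-one equivalent to the set of validities of full second-order logic. For any fixed complex $\pi$ and $\pi'$ without common atoms, this remains true if we admit only formulas of the following form, with $H,\chi\in\Lan_\nc$:
\begin{enumerate}
\item $H\to\neg\db\pi\chi$, when $\Lambda$ is $K$, $KD$, $T$, $KB$, $KDB$ or $KTB$;
\item $H\to\neg\db\pi\dd{\pi'}\chi$, when $\Lambda$ is $K4$, $KD4$ or $S4$.
\end{enumerate}
Each of these formulas has exactly one negative occurrence of dependent forgetting.
\end{theorem}

\begin{proof}
By \eqref{eq:red}, Lemma~\ref{lem:toquant} and recursion on $\varphi$, we can compute for each $[\U,e]\varphi$ a monadic second-order formula that expresses its truth at a world. The $\Lambda$-frames are first-order definable, so $\Lambda$-validity reduces to second-order validity.

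For the converse, take $\beta,\gamma$ from Thomason's theorem. Apply Lemma~\ref{lem:sym} in the first case and Lemma~\ref{lem:trans} in the second, renaming atoms so as to avoid those of $\pi$ and $\pi'$. The resulting quantified formula is satisfiable on a $\Lambda$-frame iff some frame separates $\beta$ from $\gamma$. By Lemma~\ref{lem:sim}, we obtain a formula of the stated form that is $\Lambda$-valid iff there is no such frame.
\end{proof}

In particular, these validities are not recursively enumerable. No effective proof system captures them, whichever auxiliary modalities it uses. The hypothesis that $\pi$ be complex cannot be dropped from the first item: for any other $\pi$ there is at most one forgetting pair, and $\db\pi$ coincides with $\ub\pi$.

\section{An axiomatization for positive formulas}\label{sec:positive}

Throughout this section $\Lambda$ is one of the nine non-Euclidean logics. We show that negative occurrences are the only obstacle.

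\begin{definition}[The system $\Lambda+\Ax^+$]
The system consists of the axioms and rules of $\Lambda$ over the language $\Lan^+$, the equivalences \eqref{eq:red}, and the rule
\[\text{from }\ \psi\to[\U[\pi,\bar x],(e,0)]\varphi\ \text{ infer }\ \psi\to[\U,e]\db\pi\varphi,\tag{Gen}\]
where $\pi$ is contingent and no atom of $\bar x$ occurs in the conclusion.
\end{definition}

A positive occurrence may lie under $\ps$, so it cannot in general be moved to the front of the formula. The completeness proof therefore needs models in which the fresh atoms can be given suitable values at whichever world they are called for. We use trees with many copies of each branch, a device known from the study of bisimulation quantifiers \cite{DH}.

For a finite set $P$ of atoms, let $W_P$ be the set of maximal consistent sets of $\Lan^+$-formulas over $P$. Put $\Gamma R_P\Gamma'$ iff $\varphi\in\Gamma'$ whenever $\nc\varphi\in\Gamma$. The usual canonical model arguments show that $\langle W_P,R_P\rangle$ is a $\Lambda$-frame, and that $\nc\varphi\in\Gamma$ iff $\varphi$ belongs to all successors of $\Gamma$. Let $\kappa=2^{\aleph_0}$, so that $|W_P|\leq\kappa$.

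\begin{definition}
A \emph{$P$-tree} is a rooted tree $\T$, all of whose nodes have finite depth, with a labelling $\lambda\colon\T\to W_P$ such that the labels of the children of each node $t$ are precisely the $R_P$-successors of $\lambda(t)$, each occurring on $\kappa$ children.

We regard $\T$ as a model. Its relation is the closure of the child relation under those of reflexivity, symmetry and transitivity that $\Lambda$ requires. An atom $p$ holds at $t$ iff $p\in\lambda(t)$.
\end{definition}

Every $\Gamma\in W_P$ labels the root of some $P$-tree, and every $P$-tree is based on a $\Lambda$-frame. Since $R_P$ has the closure properties just mentioned, $\lambda(t)R_P\lambda(s)$ whenever $s$ is a successor of $t$. Consequently, for $\varphi$ over $P$,
\begin{equation}\label{eq:box}
\nc\varphi\in\lambda(t)\quad\text{iff}\quad\varphi\in\lambda(s)\text{ for every successor $s$ of $t$.}
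\end{equation}

\begin{lemma}\label{lem:lift}
Let $t$ be a node of a $P$-tree $\T$, let $P'\supseteq P$ be finite, and let $\Delta\in W_{P'}$ extend $\lambda(t)$. The subframe generated by $t$ is the frame of a $P'$-tree whose labelling $\lambda'$ satisfies $\lambda'(t)=\Delta$, and $\lambda'(s)\supseteq\lambda(s)$ for all its nodes $s$.
\end{lemma}

\begin{proof}
Let $\Theta\in W_{P'}$ extend $\Gamma\in W_P$. Every successor of $\Theta$ clearly restricts to a successor of $\Gamma$. Conversely, every successor $\Gamma'$ of $\Gamma$ extends to a successor of $\Theta$. Otherwise $\Gamma'\cup\{\varphi:\nc\varphi\in\Theta\}$ would be inconsistent, giving $\nc\neg\gamma\in\Theta$ for some $\gamma\in\Gamma'$. Then $\nc\neg\gamma\in\Gamma$, contrary to $\Gamma R_P\Gamma'$.

Put $\lambda'(t)=\Delta$. If $\Lambda$ does not require symmetry, the generated subframe is the subtree with root $t$. If it does, the generated subframe is all of $\T$. In that case we first label the ancestors of $t$, moving upwards. By the previous paragraph and the symmetry of $R_P$ and $R_{P'}$, we can extend their old labels so that consecutive new labels are $R_{P'}$-related.

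Now proceed downwards from the root of the generated subframe. When a node $s$ with new label $\Theta$ is reached, at most one of its children has been relabelled. For each successor $\Gamma'$ of $\lambda(s)$ there thus remain $\kappa$ children with old label $\Gamma'$. At least one and at most $\kappa$ successors of $\Theta$ extend $\Gamma'$. Distribute the remaining children among these, giving $\kappa$ children to each.
\end{proof}

\begin{lemma}\label{lem:truth}
Let $t$ be a node of a $P$-tree $\T$, and let $[\U,e]\varphi$ be a formula over $P$.
\begin{enumerate}
\item If $\varphi$ is positive and $\T,t\models[\U,e]\varphi$, then $[\U,e]\varphi\in\lambda(t)$.
\item If $\neg\varphi$ is positive and $[\U,e]\varphi\in\lambda(t)$, then $\T,t\models[\U,e]\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $\varphi$, simultaneously for both items and for all $P$, $\T$, $t$, $\U$ and $e$. In every case but one, \eqref{eq:red} gives a valid and provable equivalence that reduces the claim to a propositional formula or to the immediate subformulas of $\varphi$. Negation exchanges the two items, and for $\nc$ we use \eqref{eq:box}.

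The remaining case is $\varphi=\db\pi\psi$ with $\pi$ contingent. Only the first item applies, and $\psi$ is positive. Suppose that $[\U,e]\varphi\notin\lambda(t)$. Choose $\bar x$ outside $P$, let $P'$ consist of $P$ and the atoms of $\bar x$, and put $\theta=[\U[\pi,\bar x],(e,0)]\psi$.

The set $\lambda(t)\cup\{\neg\theta\}$ is consistent. Otherwise $\gamma\to\theta$ would be derivable for some $\gamma\in\lambda(t)$, and (Gen) would put $[\U,e]\varphi$ in $\lambda(t)$. Extend this set to $\Delta\in W_{P'}$, and let $\T'$ be the $P'$-tree given by Lemma~\ref{lem:lift}. By the induction hypothesis for $\psi$, we have $\T',t\not\models\theta$. But $\T'$ differs from the submodel of $\T$ generated by $t$ only in the values of $\bar x$. Lemma~\ref{lem:toquant} now yields $\T,t\not\models[\U,e]\varphi$.
\end{proof}

\begin{theorem}\label{thm:positive}
Let $\Lambda$ be a non-Euclidean logic of the modal cube. Every theorem of $\Lambda+\Ax^+$ is $\Lambda$-valid, and every $\Lambda$-valid positive formula of $\Lan^+$ is a theorem of $\Lambda+\Ax^+$.
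\end{theorem}

\begin{proof}
The axioms are valid, and (Gen) preserves $\Lambda$-validity by Lemma~\ref{lem:toquant}. Suppose that a positive formula $\varphi$ over $P$ is not derivable. Then neither is $[\mathsf I,0]\varphi$, so some $\Gamma\in W_P$ omits the latter. By Lemma~\ref{lem:truth}, $\varphi$ fails at the root of a $P$-tree with root label $\Gamma$.
\end{proof}

\section{An axiomatization over Euclidean models}\label{sec:euclid}

From now on $\Lambda$ is one of the six Euclidean logics. We first axiomatize an extension of $\Lan$ with counting formulas, in the tradition of \cite{Fine70,Kaplan,Fine72}. We then define these formulas away.

\subsection{Counting in two layers}

Put $S_1(w)=R[w]$ and $S_2(w)=R[R[w]]\setminus R[w]$. Suppose that $R$ is Euclidean and $wRv$. The successors of $w$ all see each other and have the same successors. Hence
\begin{equation}\label{eq:layers}
S_1(v)=S_1(w)\cup S_2(w)\qquad\text{and}\qquad S_2(v)=\varnothing,
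\end{equation}
and the submodel generated by $v$ has a total relation. Note also that $S_i((w,0))=S_i(w)\times\{0,1,2\}$ in any $\M^f$.

\begin{definition}
The language $\Lan^\#$ adds to $\Lan$ the \emph{counting formulas} $\#_i\alpha\geq k$, where $i\in\{1,2\}$, $\alpha$ is propositional, and the \emph{threshold} $k$ is a natural number. Such a formula holds at $w$ iff at least $k$ worlds of $S_i(w)$ satisfy $\alpha$.

A \emph{tally} is a Boolean combination of counting formulas and $\top$. A formula is \emph{flat} if it is a Boolean combination of atoms and tallies.
\end{definition}

We abbreviate by $\#_i\alpha+\#_j\beta\geq k$ the tally $\bigvee_{m\leq k}(\#_i\alpha\geq m\wedge\#_j\beta\geq k-m)$, and likewise for three summands. We read ``$\leq k$'' as the negation of ``$\geq k+1$'', and ``$\leq\infty$'' as $\top$. We need two operations on a tally $\delta$.
\begin{itemize}
\item To form $\delta^\uparrow$, replace $\#_1\alpha\geq k$ by $\#_1\alpha+\#_2\alpha\geq k$. Replace $\#_2\alpha\geq k$ by $\top$ if $k=0$, and by $\bot$ otherwise.
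\item To form $\delta^{D_1,D_2}$, replace $\#_i\alpha\geq k$ by $\#_i\alpha+\#_i\alpha^{D_1}+\#_i\alpha^{D_2}\geq k$.
\end{itemize}

For a finite set $P$ of atoms, let $\Val(P)$ be the set of valuations of $P$, written as conjunctions of literals. We identify a set $Y\subseteq\Val(P)$ with its disjunction. A \emph{range} over $P$ is a pair of functions $l\leq h$ on $\{1,2\}\times\Val(P)$, with values in $\mathbb N$ and $\mathbb N\cup\{\infty\}$ respectively. It determines the tally
\[\delta(l,h)=\bigwedge_{i,\nu}\big(\#_i\nu\geq l(i,\nu)\ \wedge\ \#_i\nu\leq h(i,\nu)\big).\]
We write $l(i,Y)$ and $h(i,Y)$ for the sums over $\nu\in Y$. Finally, put
\[\may_\pi Y=\bigvee_{D\in\C(\pi)}Y^D,\qquad\must_\pi Y=\bigwedge_{D\in\C(\pi)}Y^D.\]

Whether some way of forgetting brings all counts within a given range is an assignment problem. Enough worlds must be able to enter each $Y$, and not too many may be forced into it. These two conditions are expressed by
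\begin{align*}
\mathrm{Low}_{i,Y}&=\big(\#_iY+\#_i\,\may_\pi Y+\#_i\,\may_{\neg\pi}Y\geq l(i,Y)\big),\\
\mathrm{Up}_{i,Y}&=\big(\#_iY+\#_i\,\must_\pi Y+\#_i\,\must_{\neg\pi}Y\leq h(i,Y)\big).
\end{align*}

\begin{definition}[The system $\Lambda+\Ax^\#$]\label{def:count}
The system consists of the axioms and rules of $\Lambda$ over $\Lan^\#$, distribution and necessitation for $\ub\pi$ and $\db\pi$, and the axioms below. Here $\alpha,\beta$ are propositional and $\delta$ is a tally. In {\rm(Dep)}, $(l,h)$ is a range over a set $P$ that contains the atoms of $\pi$.
\begin{center}\small\upshape
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
(C1)&$(\#_i\alpha\geq0)\wedge(\#_i\bot\leq0)$&\\
(C2)&$\#_i\alpha\geq k\to\#_i\beta\geq m$&if $m\leq k$ and $\models\alpha\to\beta$\\
(C3)&$\#_i(\alpha\vee\beta)\geq k\lra\#_i\alpha+\#_i\beta\geq k$&if $\models\neg(\alpha\wedge\beta)$\\
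(C4)&$\#_2\top\geq1\to\ps\top$&\\
(C5)&$\#_2\top\leq0$&if $\Lambda$ contains $4$\\
\midrule
(Box)&$\ps(\alpha\wedge\delta)\lra(\#_1\alpha\geq1)\wedge\delta^\uparrow$&\\
(Uni)&$\ud\pi(\alpha\wedge\delta)\lra\alpha\wedge\bigvee_{D_1\in\C(\pi),\,D_2\in\C(\neg\pi)}\delta^{D_1,D_2}$&\\
(Triv)&$\db\pi\bot$&if $\pi$ is not contingent\\
(Dep)&$\dd\pi(\alpha\wedge\delta(l,h))\lra\alpha\wedge\bigwedge_{i,Y}(\mathrm{Low}_{i,Y}\wedge\mathrm{Up}_{i,Y})$&if $\pi$ is contingent\\
\bottomrule
\end{tabular}
\end{center}
\end{definition}

The soundness of (Dep) comes from a two-sided form of Hall's theorem. The finite case is classical (cf.\ \cite{FF}). We include a proof because our models may be infinite. Infinite cardinalities are counted as $\infty$.

\begin{lemma}\label{lem:hall}
Let $J$ be finite, and let each element $x$ of a set $X$ have a non-empty set of options $O(x)\subseteq J$. Let $l\colon J\to\mathbb N$ and $h\colon J\to\mathbb N\cup\{\infty\}$ satisfy $l\leq h$. There is a function $g$ on $X$ with $g(x)\in O(x)$ for all $x$ and $l(j)\leq|g^{-1}(j)|\leq h(j)$ for all $j$ iff, for all $Y\subseteq J$,
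\[|\{x:O(x)\cap Y\neq\varnothing\}|\geq\sum_{j\in Y}l(j)\qquad\text{and}\qquad|\{x:O(x)\subseteq Y\}|\leq\sum_{j\in Y}h(j).\]
\end{lemma}

\begin{proof}
Necessity is clear. For sufficiency, we first meet the upper bounds. Send every $x$ that has an option $j$ with $h(j)=\infty$ to such an option. By the second condition only finitely many elements remain, and they satisfy Hall's condition when each $j$ with finite $h(j)$ is replaced by $h(j)$ copies. Hall's theorem \cite{Hall} assigns them too.

Among the assignments that meet the upper bounds, choose $g$ with the least deficit $\sum_j\max(0,l(j)-|g^{-1}(j)|)$. Suppose that $|g^{-1}(j_0)|<l(j_0)$. Draw an arrow $j\to j'$ if some $x$ with $g(x)=j$ has the option $j'$. Let $Y$ consist of $j_0$ and all points from which $j_0$ is reachable.

Every $x$ with an option in $Y$ has $g(x)\in Y$. So, by the first condition, some $j\in Y$ has $|g^{-1}(j)|>l(j)$. Move one element along each arrow of a shortest path from $j$ to $j_0$. The fibre of $j$ loses an element, that of $j_0$ gains one, and the others keep their sizes. The upper bounds still hold and the deficit has decreased, a contradiction.
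\end{proof}

\begin{lemma}\label{lem:sound}
Every theorem of $\Lambda+\Ax^\#$ is $\Lambda$-valid.
\end{lemma}

\begin{proof}
The axioms (C1)--(C5) and (Triv) are immediate, and (Box) follows from \eqref{eq:layers}. For (Uni), count the $\alpha$-worlds in each of the three copies of $S_i(w)$.

For (Dep), note that $\alpha$ has the same value at $w$ and at $(w,0)$. The two layers are disjoint, so they can be treated separately. Apply Lemma~\ref{lem:hall} with $X=S_i(w)\times\{0,1,2\}$ and $J=\Val(P)$. The only option of $(v,0)$ is the valuation of $v$. The options of $(v,1)$ are the valuations obtained from that of $v$ by falsifying a clause of $\C(\pi)$, and those of $(v,2)$ are obtained likewise from $\C(\neg\pi)$. The valuations that forgetting pairs produce on $X$ are exactly the assignments of an option to each element.

Now $(v,1)$ has some option in $Y$ iff $v$ satisfies $\may_\pi Y$, and has all its options in $Y$ iff $v$ satisfies $\must_\pi Y$. The same holds for $(v,2)$ and $\neg\pi$. So the two conditions of Lemma~\ref{lem:hall} are $\mathrm{Low}_{i,Y}$ and $\mathrm{Up}_{i,Y}$.
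\end{proof}

For $N\geq1$, a \emph{$(P,N)$-state} is a formula $\nu_0\wedge\delta(l,h)$ with $\nu_0\in\Val(P)$ and $(l,h)$ a range over $P$ such that, at each argument, either $l=h<N$, or $l=N$ and $h=\infty$.

\begin{lemma}\label{lem:flat}
Every $\varphi\in\Lan^\#$ over $P$ is provably equivalent to a disjunction of $(P,N)$-states, for some $N$. If $\varphi\in\Lan$ and dependent forgetting is nested at most $m$ deep in $\varphi$, we may take $N=2^{m|P|}$.
\end{lemma}

\begin{proof}
By (C1) and propositional logic, the disjunction of all $(P,N)$-states is provable. Let $k\leq N$. By (C2), a state decides each formula $\#_i\nu\geq k$ with $\nu\in\Val(P)$. Any propositional $\alpha$ over $P$ is equivalent to some $Y\subseteq\Val(P)$. So by (C1)--(C3) a state proves $\#_i\alpha\geq k$ if $l(i,Y)\geq k$, and refutes it otherwise. Hence every flat formula over $P$ with thresholds at most $N$ is provably equivalent to a disjunction of $(P,N)$-states.

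It remains to make $\varphi$ flat, which we do by induction. The atomic and Boolean cases are clear. Suppose that $\varphi$ is a box of any of the three kinds applied to $\psi$, and write $\neg\psi$ as a disjunction of $(P,N)$-states. By normality, $\neg\varphi$ is provably equivalent to the disjunction of the corresponding diamonds applied to these states. Each disjunct becomes flat by (Box), (Uni), (Triv) or (Dep).

The first three of these axioms produce thresholds at most $N$. In (Dep) we have $l(i,Y)\leq2^{|P|}N$, and $h(i,Y)+1\leq2^{|P|}N$ whenever $h(i,Y)$ is finite. This gives the bound.
\end{proof}

\begin{lemma}\label{lem:complete}
Every $\Lambda$-valid formula of $\Lan^\#$ is a theorem of $\Lambda+\Ax^\#$. Moreover, a consistent $(P,N)$-state is satisfiable on a $\Lambda$-frame with at most $1+2^{|P|+1}N$ worlds.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:sound} and~\ref{lem:flat}, it suffices to prove the second claim. Let $\nu_0\wedge\delta(l,h)$ be a consistent state. Take disjoint sets $A_1,A_2$, where $A_i$ has exactly $l(i,\nu)$ worlds with valuation $\nu$. Observe that (Box) yields $\ps\alpha\lra\#_1\alpha\geq1$.

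If $A_1=\varnothing$, the state proves $\neg\ps\top$. Then $\Lambda$ does not require seriality, and $A_2=\varnothing$ by (C4). A single irreflexive world with valuation $\nu_0$ satisfies the state.

Otherwise, let $R$ be total on $A_1\cup A_2$, and add a root with valuation $\nu_0$ whose set of successors is $A_1$. The root satisfies the state, and the frame is serial and Euclidean. If $\Lambda$ contains $4$, then $A_2=\varnothing$ by (C5), so the frame is also transitive. This covers $K5$, $KD5$, $K45$ and $KD45$.

The logics $KB5$ and $S5$ contain $4$ and prove $\nu_0\wedge\ps\top\to\ps\nu_0$. For them, $A_2=\varnothing$ and some world of $A_1$ has valuation $\nu_0$. Delete the root and evaluate at that world.
\end{proof}

\subsection{Removing the counting formulas}

Forgetting can do the counting itself, provided that some spare atoms are known to be true. Let $\bar r=r_0,\dots,r_n$ be distinct atoms, with $n\geq1$, and put
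\[\rho=r_0\wedge\dots\wedge r_n,\qquad H_{\bar r}=\nc\nc\rho.\]
Say that $\chi\in\Lan^\#$ \emph{suits} $\bar r$ if it contains no atom of $\bar r$ and its thresholds are at most $n$. In that case, let $\chi^{\bar r}\in\Lan$ result from the replacements
\begin{align*}
\#_1\alpha\geq k\quad&\mapsto\quad\dd\rho\bigwedge_{j=1}^k\ps(\alpha\wedge\neg r_j),\\
\#_2\alpha\geq k\quad&\mapsto\quad\dd\rho\bigwedge_{j=1}^k\big(\nc r_j\wedge\ps\ps(\alpha\wedge\neg r_j)\big).
\end{align*}

\begin{lemma}\label{lem:define}
If $\chi$ suits $\bar r$, then $H_{\bar r}\to(\chi\lra\chi^{\bar r})$ is valid on Euclidean frames.
\end{lemma}

\begin{proof}
By \eqref{eq:layers}, $H_{\bar r}$ holds at $w$ iff $\rho$ holds throughout $S_1(w)\cup S_2(w)$. This property passes from $w$ to its successors. It also passes to $(w,0)$ when a formula without atoms of $\bar r$ is forgotten. By induction on $\chi$, we therefore need only consider counting formulas.

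We have $\C(\rho)=\{\{r_0\},\dots,\{r_n\}\}$ and $\C(\neg\rho)=\{\{\neg r_0,\dots,\neg r_n\}\}$. Let $v\in S_1(w)\cup S_2(w)$, and let $f$ be a forgetting pair for $\rho$. Then $(v,0)$ and $(v,2)$ satisfy $\rho$, while $(v,1)$ falsifies exactly one $r_j$, the one with $f_1(v)=\{r_j\}$. All three copies agree with $v$ on $\alpha$.

So the first replacement says that some $f_1$ takes each of the values $\{r_1\},\dots,\{r_k\}$ at an $\alpha$-world of $S_1(w)$. The second says that some $f_1$ takes each of these values at an $\alpha$-world of $S_2(w)$, and none of them on $S_1(w)$. In either case this is possible exactly when the layer has at least $k$ worlds satisfying $\alpha$, since all other worlds can be given the value $\{r_0\}$.
\end{proof}

The last rule of the next system is in the style of Gabbay's irreflexivity rule \cite{Gabbay}.

\begin{definition}[The system $\Lambda+\Ax$]
The system consists of the axioms and rules of $\Lambda$ over $\Lan$, distribution and necessitation for $\ub\pi$ and $\db\pi$, and the following, for all $\bar r$.
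\begin{center}\small\upshape
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\toprule
$H_{\bar r}\to\chi^{\bar r}$&if $\chi$ is an axiom in the table of Definition~\ref{def:count} and suits $\bar r$\\
$H_{\bar r}\to\ub\pi H_{\bar r}\wedge\db\pi H_{\bar r}$&if no atom of $\bar r$ occurs in $\pi$\\
From $H_{\bar r}\to\varphi$ infer $\varphi$&if no atom of $\bar r$ occurs in $\varphi$\\
\bottomrule
\end{tabular}
\end{center}
\end{definition}

Every formula in a derivation of this system belongs to $\Lan$. We can now prove our main completeness result.

\begin{theorem}\label{thm:pure}
Let $\Lambda$ be a Euclidean logic of the modal cube. The system $\Lambda+\Ax$ is sound and strongly complete for $\Lan$. That is, $\varphi$ holds at every world of a model on a $\Lambda$-frame where all of $\Gamma$ holds iff $\bigwedge\Gamma_0\to\varphi$ is derivable for some finite $\Gamma_0\subseteq\Gamma$.
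\end{theorem}

\begin{proof}
The first schema is valid by Lemmas~\ref{lem:sound} and~\ref{lem:define}. The second is valid because forgetting $\pi$ does not change the atoms of $\bar r$ in any copy. The rule preserves validity because these atoms can be made true everywhere without affecting $\varphi$.

Let $\varphi\in\Lan$ be $\Lambda$-valid. By Lemma~\ref{lem:complete} it has a derivation in $\Lambda+\Ax^\#$. Choose $\bar r$ so that every line $\chi$ of this derivation suits it. We show by induction that $\Lambda+\Ax$ derives $H_{\bar r}\to\chi^{\bar r}$ for each line.

Axioms from the table are covered by the first schema. Axioms of $\Lambda$ and distribution axioms translate to axioms of the same kind, and modus ponens is clear. For necessitation, let $O$ be $\nc$, $\ub\pi$ or $\db\pi$. From $H_{\bar r}\to\chi^{\bar r}$, normality gives $OH_{\bar r}\to O\chi^{\bar r}$. Moreover $H_{\bar r}\to OH_{\bar r}$ is derivable: it is a theorem of $K5$ when $O=\nc$, and follows from the second schema otherwise.

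Since $\varphi^{\bar r}=\varphi$, we obtain $H_{\bar r}\to\varphi$, and the last rule yields $\varphi$.

Finally, by Lemmas~\ref{lem:sound} and~\ref{lem:flat}, every formula is equivalent on $\Lambda$-frames to a flat one. Flat formulas and the class of $\Lambda$-frames are first-order definable. So consequence is compact, and strong completeness follows.
\end{proof}

\subsection{Complexity}

The class $\AEXP$ consists of the problems decided by alternating machines in time $2^{n^{O(1)}}$ with polynomially many alternations. It is closed under complement.

We use the following complete problem, under polynomial-time reductions \cite[Proposition~2.3 and Lemma~3.10]{HKLV}. The input is a sentence $\mathsf Q_1y_1\cdots\mathsf Q_my_m\,\theta$, whose variables range over Boolean functions of specified arities. Its matrix $\theta$ is a Boolean combination of applications $y(y'_1,\dots,y'_k)$, where $k\geq0$ and the arguments are variables of arity $0$. The question is whether the sentence is true.

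\begin{theorem}\label{thm:complexity}
For each Euclidean logic $\Lambda$ of the modal cube, $\Lambda$-validity of formulas of $\Lan$ is $\AEXP$-complete.
\end{theorem}

\begin{proof}
We treat satisfiability. By Lemmas~\ref{lem:sound}--\ref{lem:complete}, a satisfiable formula of length $n$ has a model with $2^{O(n^2)}$ worlds. An alternating machine guesses such a model and evaluates the formula from the outside in. It branches on conjuncts, successors and forgetting pairs, universally or existentially according to polarity. The sets $\C(\pi)$ can be computed by exhaustive search in exponential time, and the model is tripled at most $n$ times. So the machine runs in exponential time with $O(n)$ alternations.

For hardness, take a sentence as above, with greatest arity $k_0$. Regard its variables as atoms, and take new atoms $b_j,z_j$ for $1\leq j\leq k_0$. Obtain $\theta'$ from $\theta$ by replacing each application $y(y'_1,\dots,y'_k)$ with
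\[\ps\Big(y\wedge\bigwedge_{j\leq k}(b_j\lra\ps y'_j)\Big).\]
Put $\eta=\ps\bigwedge_{j\leq k_0}(b_j\lra\ps z_j)$, and consider
\[\forall z_1\cdots\forall z_{k_0}\,\mathsf Q_1y_1\cdots\mathsf Q_my_m\,(\eta\wedge\theta').\]

In a model with a total relation, $\forall\bar z\,\eta$ says that every valuation of the $b_j$ occurs. Suppose this is so. A set of worlds interpreting a $k$-ary variable $y$ then represents the Boolean function that is true on exactly the values of $(b_1,\dots,b_k)$ occurring in the set. Every $k$-ary function is represented in this way, and $\theta'$ evaluates $\theta$ on the represented functions. So the displayed formula is $S5$-satisfiable iff the sentence is true.

Apply Lemma~\ref{lem:sim} with conjunctions of two fresh atoms. In polynomial time we obtain $\varphi\in\Lan$ that is $S5$-satisfiable iff the sentence is true. In a Euclidean model every successor generates a submodel with a total relation, and every $S5$-frame is a reflexive $\Lambda$-frame. Hence $\ps\varphi$ is $\Lambda$-satisfiable iff $\varphi$ is $S5$-satisfiable.
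\end{proof}

Together with Theorem~\ref{thm:hard}, these results answer the question of \cite{FD}.

\begin{corollary}
For a logic $\Lambda$ of the modal cube, the following are equivalent: the $\Lambda$-valid formulas of $\Lan$ are recursively axiomatizable; they form a decidable set; $\Lambda$ is Euclidean. The same holds for the language with dependent forgetting alone.
\end{corollary}

\section{Conclusions}

Within the modal cube, negative introspection decides whether dependent forgetting can be axiomatized. With it, the effect of forgetting reduces to an assignment problem, and Hall's conditions supply the reduction axiom. Without it, the action model approach of \cite{FD} extends, with one new rule, to all positive formulas, and no effective system can also cover all formulas with one negative occurrence.

Some questions remain. Over $K4$, $KD4$ and $S4$, our reduction places a positive occurrence of dependent forgetting inside the negative one, and we do not know whether the positive one can be spared. We also do not know whether the rule with fresh atoms in Theorem~\ref{thm:pure} can be replaced by natural axioms. Finally, forgetting modal formulas, the second problem raised in \cite{FD}, is not addressed here.

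\end{document}
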